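# Coupling is almost free: an element-wise cutting-plane method for constrained equations with monotone elements

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies convex constrained equations $F(x)=0$, $x\in C$, in which $F=\sum_{i=1}^mB_i^TF_i(B_i\,\cdot)$. The matrices $B_i$ are known, and each element $F_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$ is a continuous monotone black box that can be evaluated separately. Given a bound $R$ on the distance to a solution and a local bound $M$ on the elements, a deterministic method returns $x\in C$ with $\|F(x)\|\le\varepsilon M+\omega(\varepsilon R)$, where $\omega$ is the unknown modulus of continuity of $F$. For all $i$ simultaneously, it evaluates $F_i$ only $O\big(d_i(\ln(1/\varepsilon)+\ln^2(2m))\big)$ times, whatever the coupling and the number of variables. Its arithmetic cost is polynomial. For small $\varepsilon$, no deterministic method can improve any of these counts by more than an absolute constant, even for uncoupled elements. The bounds extend to variational inequalities with monotone elements and to decomposable convex minimization.

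**Keywords:** monotone equations; partial separability; cutting-plane method; evaluation complexity; variational inequalities

**Mathematics Subject Classification:** 65K05, 90C33, 90C56, 90C60

## 1. Introduction

### 1.1. Background and problem

Many equilibrium and signal recovery models lead to the constrained system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, $C$ is closed and convex, and a solution exists. Derivative-free methods for (1.1) are commonly compared by the number of times they evaluate $F$.

Large systems are usually assembled from small parts. In the recent study of Li, Wang and Wu [1], for instance, each equation of each test problem involves at most three unknowns, and each term of the image restoration model involves at most two pixels. Following the idea of partial separability [2], we assume that

$$F(x)=\sum_{i=1}^mB_i^TF_i(B_ix), \tag{1.2}$$

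where $B_i\in\mathbb R^{d_i\times n}$ is known and the *element* $F_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$ is monotone. One *evaluation* returns $F_i(y)$ for one index $i$ and one point $y$. We take the rows of each $B_i$ to be orthonormal. This loses no generality: if $B_i=U\tilde B_i$ and $\tilde B_i$ has orthonormal rows, we use the element $U^TF_i(U\,\cdot)$. We write $d=\sum_id_i$.

An element that stands alone needs about $d_i\ln(1/\varepsilon)$ evaluations for accuracy $\varepsilon$. We ask how much more it must be evaluated when it is coupled to many other unknown elements. The answer is that

$$O\big(d_i\,(\ln(1/\varepsilon)+\ln^2(2m))\big) \tag{1.3}$$

evaluations of $F_i$ suffice, for every $i$ in the same run (Theorem 2). The constant is absolute. No strong monotonicity, error bound or restriction on the coupling is needed. For small $\varepsilon$, (1.3) is optimal among deterministic methods for each element (Theorem 3).

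### 1.2. Related works

Conjugate gradient projection methods such as [1] descend from the hyperplane projection method of Solodov and Svaiter [3]. They converge under continuity alone, but each separating hyperplane requires all elements to be evaluated. Projective splitting [4] builds hyperplanes in a primal-dual space, and its block-iterative form [5] activates only some operators at each step. Coordinate, variance-reduced and sliding methods [6–8] also save evaluations, with bounds that depend polynomially on $1/\varepsilon$ or on a condition number. Cutting-plane methods with accuracy certificates [9] depend on $\ln(1/\varepsilon)$, but they evaluate every element at least on the order of $n\ln(1/\varepsilon)$ times in the worst case.

The closest results concern convex minimization. Dong et al. [10] minimized a sum of convex functions, each depending on $d_i$ coordinates, with $O(d\ln(d/\varepsilon))$ subgradient evaluations in total. Ghadiri et al. [11] extended this to one prescribed weighted sum of the evaluation counts. Both methods use inner and outer approximations of epigraphs, so they require a potential. Their guarantees also do not give the stand-alone count for all elements at once: with equal weights, a single small element may receive a constant fraction of all evaluations.

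Bound (1.3) removes both limitations. To our knowledge, even the resulting total is new for monotone maps, and the simultaneous bound is new for convex minimization. At moderate accuracy, the total in [10] can be smaller than ours by a logarithmic factor.

We use several earlier ideas. The lifted inequalities in Section 2 come from Fitzpatrick's function [12]; Juditsky and Nemirovski [13] used such representations for explicitly given operators. The geometry is that of the method of inscribed ellipsoids [14]. Keeping a separate outer body for each element follows [10], weighting the elements follows [11], and the output is formed from a certificate as in [9].

Two ingredients are new. The first is a rule that identifies, before any evaluation, a single element that will produce a valid cut. The second is a multiplicative weighting (cf. [15]) that raises the weight of an element when it is evaluated and lowers it when its uncertainty shrinks.

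Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, Section 5 gives applications, and Section 6 concludes.

## 2. Motivation and method description

We write $\mathbb B$ for the closed Euclidean unit ball of any dimension and $T_C$ for the projection onto $C$. We first treat a normalized problem. Assume that $\|F_i(y)\|\le1$ on $\mathbb B$ for $1\le i\le m$. Let $F_0:\mathbb B\to\mathbb R^n$ be a further monotone map with $\|F_0(y)\|\le 2m$; it will later encode $C$. Put $B_0=I$ and $H=F_0+F$. Given $\gamma\in(0,1)$, we seek $\bar x\in\mathbb B$ with

$$H(u)^T(\bar x-u)\le\gamma\qquad\forall u\in\mathbb B. \tag{2.1}$$

One value of one element gives no cut in the space of $x$, since the other elements may cancel it. We therefore add unknowns. For $u\in\mathbb B$ and $1\le i\le m$, set

$$\varphi_i(y)=(1,y),\qquad v_i=F_i(B_iu),\qquad c_i(u)=(-v_i^TB_iu,\ v_i).$$

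Then $\|\varphi_i(y)\|\le2$ on $\mathbb B$ and $\|c_i(u)\|\le4$. Monotonicity and (1.2) give, for all $y$ in the respective unit balls,

$$F_i(y)^T(y-B_iu)\ge c_i(u)^T\varphi_i(y),\qquad \sum_{i=1}^mc_i(u)^T\varphi_i(B_iy)\ge F(u)^T(y-u). \tag{2.2}$$

Of $\varphi_i$ and $c_i(u)$, the analysis uses only (2.2), the two norm bounds, and the fact that the first coordinate of $\varphi_i$ is $1$.

The lifted unknown is $z=(x,c_1,\dots,c_m)$. Define $\pi_0z=z$ and $\pi_iz=(B_ix,c_i)$ for $i\ge1$, and let $k_j$ be the dimension of $\pi_jz$. Each $\pi_j$ has orthonormal rows, and $k_i=2d_i+1\le k_0=n+d+m$. An evaluation at $y\in\mathbb B$ yields the affine function

$$\begin{aligned}
\ell_{i,y}(z)&=F_i(y)^T(y-B_ix)-c_i^T\varphi_i(y)\qquad(1\le i\le m),\\
\ell_{0,y}(z)&=F_0(y)^T(y-x)+\sum_{i=1}^mc_i^T\varphi_i(B_iy).
\end{aligned}$$

The function $\ell_{j,y}$ is nonconstant and depends on $z$ only through $\pi_jz$. At $z(u)=(u,c_1(u),\dots,c_m(u))$, (2.2) and the monotonicity of $F_0$ give

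$$\ell_{i,y}(z(u))\ge0\quad(i\ge1),\qquad \ell_{0,y}(z(u))\ge H(u)^T(y-u). \tag{2.3}$$

Thus every inequality $\ell_{j,y}\ge0$ holds at the lift of a zero of $H$.

Now take any $z$ with $x\in\mathbb B$ and put $\sigma_j(z)=\ell_{j,B_jx}(z)$. The unknown value $F_j(B_jx)$ drops out:

$$\sigma_i(z)=-c_i^T\varphi_i(B_ix)\quad(i\ge1),\qquad \sum_{j=0}^m\sigma_j(z)=0. \tag{2.4}$$

We can therefore find an index $i$ with $\sigma_i(z)\le0$ at no cost. Evaluating this one element gives a valid cut through $z$.

It remains to choose $z$ so that no index is selected too often. We keep a polytope $K_j\subset\mathbb R^{k_j}$ for each $j$ and inscribe ellipsoids with linked centers:

$$\mathcal X=\{X=(z,E_0,\dots,E_m):\ E_j=E_j^T\succeq0,\ \ \pi_jz+E_j\mathbb B\subset K_j\ \ \forall j\}.$$

This set is convex and compact. Let $g_j(X)=k_j^{-1}\ln\det E_j$. We maintain nonincreasing levels $\mu_j$ with

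$$\max_{\mathcal X}g_j\le\mu_j\le\max_{\mathcal X}g_j+1, \tag{2.5}$$

and we call $D_j(X)=\mu_j-g_j(X)\ge0$ the *deficit* of block $j$. The parameters are

$$\tau=\frac{\gamma}{24m^2},\quad \Lambda=\ln\frac{37}{\tau},\quad \Gamma=5+2\ln(2m+2)+2\sqrt\Lambda,\quad \eta=\frac{e^{-\sqrt\Lambda}}{20k_0}.$$

If $K_j$ has been cut $N_j$ times, its weight is

$$w_j=\Big(1+\frac1{20\Gamma k_j}\Big)^{N_j}\exp\Big(\frac{\mu_j-\ln37}{\sqrt\Lambda}\Big). \tag{2.6}$$

Finally, set

$$W=\sum_{j=0}^mw_j,\quad \Psi=\sum_{j=0}^mw_jD_j,\quad V=\min_{\mathcal X}\Psi,\quad \Omega=\{z:\|x\|\le1,\ \|c_i\|\le4\ \forall i\}.$$

**Algorithm 1**

**Step 0.** For $0\le j\le m$, set $K_j=[-37,37]^{k_j}$, $\mu_j=\ln37$, $N_j=0$ and $S_j=\{0\}$, and evaluate $F_j(0)$.

**Step 1.** If $\mu_j<\ln\tau$ for some $j$, go to Step 5.

**Step 2.** Compute $X=(z,E_0,\dots,E_m)\in\mathcal X$ with $\Psi(X)\le V+\eta$.

**Step 3.** If $\|x\|>1$, set $i=0$ and $\ell(z')=-x^Tx'$. Otherwise, choose $i\in\{0,\dots,m\}$ with $\sigma_i(z)\le0$, evaluate $F_i$ at $y=B_ix$, add $y$ to $S_i$, and set $\ell=\ell_{i,y}$.

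**Step 4.** Write $\ell(z')-\ell(z)=a^T\pi_i(z'-z)$ with $a\ne0$. Intersect $K_i$ with $\{p:a^T(p-\pi_iz)\ge0\}$ and increase $N_i$ by one. Lower the levels as needed to restore (2.5), and return to Step 1.

**Step 5.** Find probability vectors $(\lambda_{j,y})_{y\in S_j}$, $0\le j\le m$, such that

$$\max_{z\in\Omega}\ \sum_{j=0}^m\sum_{y\in S_j}\lambda_{j,y}\,\ell_{j,y}(z)\le\gamma, \tag{2.7}$$

and return $\bar x=\sum_{y\in S_0}\lambda_{0,y}\,y$.

**Remark 1.** *Initially $\max_{\mathcal X}g_j=\ln37$ by Hadamard's inequality, so (2.5) holds. If Step 2 gives $E_j\succeq\kappa I$ for all $j$, then after the cut $\mathcal X$ contains*

$$\Big(z+\frac{\kappa\,\pi_i^Ta}{2\|a\|},\ \frac\kappa2I,\dots,\frac\kappa2I\Big).$$

*By induction, $V$ and all levels remain finite, and the ellipsoids of Step 2 are nondegenerate.*

## 3. Convergence and evaluation complexity

We begin with the geometric effect of a cut. The following estimate is a form of the one behind the method of inscribed ellipsoids [14]. We include a proof because the position of the center matters here.

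**Lemma 1.** *Let $\mathcal E,\mathcal E'\subset\mathbb R^k$ be nondegenerate ellipsoids with centers $o,o'$, and suppose that $o\notin\operatorname{int}\mathcal E'$. Then their convex hull contains an ellipsoid $\mathcal E''$ centered at $(o+o')/2$ with*

$$\operatorname{vol}\mathcal E''\ge2^{-k}\operatorname{vol}\mathcal E,\qquad (\operatorname{vol}\mathcal E'')^2\ge\tfrac{10}9\operatorname{vol}\mathcal E\,\operatorname{vol}\mathcal E'.$$

*Proof.* By simultaneous diagonalization and scaling, we may assume that $\mathcal E=-b+A\mathbb B$ and $\mathcal E'=b+A^{-1}\mathbb B$, with $A$ positive diagonal. Then $\operatorname{vol}\mathcal E\operatorname{vol}\mathcal E'=(\operatorname{vol}\mathbb B)^2$.

The hull contains $\frac12(A+A^{-1})\mathbb B$, which satisfies the first inequality. If $\|A\|\ge3/2$, its volume is at least $\frac{13}{12}\operatorname{vol}\mathbb B$, and the second inequality holds as well.

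Suppose that $\|A\|<3/2$. The hypothesis gives $\|2Ab\|\ge1$, so $\|b\|\ge1/3$. For a direction $u$, put $p=\|Au\|$, $q=\|A^{-1}u\|$, $t=b^Tu$ and $\delta=(q-p)/2$. The support function of the hull is

$$h(u)=\max\{p-t,\,q+t\}=\tfrac12(p+q)+|t+\delta|.$$

Since $\frac14(p+q)^2=pq+\delta^2$ and $pq\ge\|u\|^2$, we obtain

$$h(u)^2\ge pq+(|\delta|+|t+\delta|)^2\ge\|u\|^2+(b^Tu)^2.$$

Hence the hull also contains $(I+bb^T)^{1/2}\mathbb B$, whose volume is at least $\sqrt{10/9}\operatorname{vol}\mathbb B$. The larger of the two candidates satisfies both inequalities. □

Each deficit $D_j$ is convex. Moreover, if $Y$ is a convex combination of points of $\mathcal X$ in which $X$ has coefficient $s>0$, then monotonicity of the determinant gives

$$D_j(Y)\le D_j(X)+\ln(1/s). \tag{3.1}$$

Call a state of the algorithm *active* if it passes from Step 1 to Step 2. In an active state, (2.6) gives $w_j\ge e^{-\sqrt\Lambda}\ge\eta$ for all $j$. The next lemma shows that linking the centers creates only logarithmic deficits.

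**Lemma 2.** *In every state, $V\le W(1+\ln(m+1))$. In an active state, the point $X$ of Step 2 satisfies $D_j(X)\le3+\ln(W/w_j)$ for all $j$.*

*Proof.* Let $X^j$ maximize $g_j$ on $\mathcal X$, so that $D_j(X^j)\le1$. Applying (3.1) to the average of $X^0,\dots,X^m$ proves the first claim.

For the second, put $s=w_j/W$ and $Y=(1-s)X+sX^j$. By (3.1), $D_j(Y)\le1+\ln(1/s)$, and $D_l(Y)\le D_l(X)-\ln(1-s)$ for $l\ne j$. The inequality $\Psi(X)\le\Psi(Y)+\eta$ therefore yields

$$w_jD_j(X)\le\eta+w_j\big(1+\ln(1/s)\big)-W(1-s)\ln(1-s).$$

The first term is at most $w_j$, and the last is at most $Ws=w_j$. □

We can now bound the number of cuts in every block. The argument shows that $V-\Gamma W$ never decreases between active states.

**Lemma 3.** *In every active state, $W\le2m+2$. The algorithm reaches Step 5 with $N_j\le20\Gamma^2k_j+1$ for all $j$.*

*Proof.* We prove by induction over the active states that

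$$V-\Gamma W\ge-\Gamma(m+1). \tag{3.2}$$

Since Lemma 2 gives $V\le\Gamma W/2$, inequality (3.2) implies $W\le2m+2$. Initially $W=m+1$ and $V\ge0$, so (3.2) holds.

Assume (3.2) in an active state, let block $i$ be cut, and suppose that the next state is active. Mark its quantities by primes, and put

$$\Delta_j=\mu_j-\mu_j'\ge0,\qquad \tilde w_j=w_je^{-\Delta_j/\sqrt\Lambda},\qquad \tilde W=\sum_j\tilde w_j.$$

By (2.6), $w_j'=\tilde w_j$ for $j\ne i$, and $\tilde w_i\ge e^{-\sqrt\Lambda}$. Hence

$$\Gamma(W'-\tilde W)=\frac{\tilde w_i}{20k_i}\ge\eta. \tag{3.3}$$

Let $X'$ minimize $\Psi'$ on $\mathcal X'\subset\mathcal X$. Its $i$-th ellipsoid lies in a half-space whose boundary contains $\pi_iz$, so Lemma 1 applies to the $i$-th ellipsoids of $X$ and $X'$. Form $X''$ from $(X+X')/2$ by replacing its $i$-th ellipsoid with the one given by Lemma 1. The center is unchanged and $K_i$ is convex, so $X''\in\mathcal X$.

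Set $G_j=2D_j(X'')-D_j(X)$. Then

$$\sum_jw_jG_j=2\Psi(X'')-\Psi(X)\ge V-\eta. \tag{3.4}$$

We bound $G_j$ in two ways. Convexity for $j\ne i$, and Lemma 1 with $\ln(10/9)>1/10$ for $j=i$, give

$$G_j\le D_j'(X')+\Delta_j-\frac{\mathbf 1_{j=i}}{10k_i}. \tag{3.5}$$

On the other hand, (3.1) and Lemma 1 give $D_j(X'')\le D_j(X)+\ln2$. By Lemma 2 and the induction hypothesis,

$$G_j\le5+\ln(2m+2)+\sqrt\Lambda. \tag{3.6}$$

In (3.4), split $w_j=\tilde w_j+(w_j-\tilde w_j)$. Apply (3.5) to the first part and (3.6) to the second. We have $\sum_j\tilde w_jD_j'(X')\le V'$ because $\tilde w_j\le w_j'$. We also have $\tilde w_j\Delta_j\le\sqrt\Lambda\,(w_j-\tilde w_j)$ because $t\le e^t-1$. It follows that

$$V-\eta\le V'+\Gamma(W-\tilde W)-\frac{\tilde w_i}{10k_i}.$$

Together with (3.3), this gives $V'-\Gamma W'\ge V-\Gamma W$ and completes the induction.

In an active state, (2.6) and $w_j\le2m+2$ now imply

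$$\frac{N_j}{40\Gamma k_j}\le N_j\ln\Big(1+\frac1{20\Gamma k_j}\Big)\le\ln(2m+2)+\sqrt\Lambda\le\frac\Gamma2.$$

Thus $N_j\le20\Gamma^2k_j$ in every active state. There are therefore finitely many active states, and one cut follows the last of them. □

**Remark 2.** *Lemmas 1–3 do not depend on how the index $i$ and the normal $a$ are chosen. The bound on each $N_j$ holds even if an adversary selects both after seeing $z$.*

Next we show that the stopping test guarantees a certificate.

**Lemma 4.** *At Step 5, the minimum of the left side of (2.7) over the probability vectors is at most $\gamma/2$.*

*Proof.* Put $\alpha_j(z)=\min_{y\in S_j}\ell_{j,y}(z)$. By the minimax theorem, it suffices to prove $\sum_j\alpha_j(z)\le\gamma/2$ on $\Omega$. Suppose that this fails at some $z\in\Omega$. Then the mean $\bar\alpha$ of the $m+1$ numbers $\alpha_j(z)$ exceeds $\gamma/(4m)=6m\tau$.

On $\Omega$ we have $|\alpha_i|\le10$ for $i\ge1$ and $|\alpha_0|\le12m$, so $\bar\alpha\le22$. For each $i\ge1$, add $\alpha_i(z)-\bar\alpha$ to the first coordinate of $c_i$. This turns $\alpha_i$ into $\bar\alpha$. It increases $\alpha_0$ by

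$$\sum_{i\ge1}(\alpha_i(z)-\bar\alpha)=\bar\alpha-\alpha_0(z),$$

so $\alpha_0$ also becomes $\bar\alpha$. The new vectors satisfy $\|c_i\|\le36$. Now replace $x$ by $(1-\tau)x$, and call the resulting point $z^\circ$.

Every $\ell_{j,y}$ is $3m$-Lipschitz. Hence each $z'\in z^\circ+\tau\mathbb B$ satisfies

$$\|x'\|\le1,\qquad\|c_i'\|\le37,\qquad \ell_{j,y}(z')\ge\bar\alpha-6m\tau>0\quad(y\in S_j).$$

Such a point $z'$ survives every cut. Indeed, a cut made when $\|x\|>1$ retains all points with $\|x'\|\le1$. Any other cut retains $\{\ell_{i,y}\ge\sigma_i\}$, where $\sigma_i\le0$.

Since each $\pi_j$ has orthonormal rows, we conclude that $(z^\circ,\tau I,\dots,\tau I)\in\mathcal X$. Then $\mu_j\ge\ln\tau$ for all $j$, which contradicts the stopping test. □

The last lemma concerns the work between evaluations. We count real arithmetic operations, including roots, logarithms and exponentials.

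**Lemma 5.** *Algorithm 1 can be run with a number of operations polynomial in $k_0$ and $\ln(1/\gamma)$.*

*Proof.* We use the standard guarantee of the ellipsoid method for convex minimization [16]. Suppose that the feasible set lies in a known ball of radius $\rho$ in $\mathbb R^N$, and that the points of the required accuracy contain a ball of radius $r$. Then $O(N^2\ln(\rho/r))$ iterations find such a point.

By Lemma 3, there are polynomially many cuts. An inequality $a^Tp\ge b$ defining $K_j$ becomes the explicit constraint $a^T\pi_jz-\|E_ja\|\ge b$ on $\mathcal X$. The set $\mathcal X$ lies in a ball of radius polynomial in $k_0$.

In an active state, Lemmas 2 and 3 give $g_j(X)\ge\ln\tau-\Gamma$. Also $\|E_j\|\le37\sqrt{k_j}$. Thus $E_j\succeq\kappa I$ with $\ln(1/\kappa)=O(k_0(\Lambda+\Gamma+\ln k_0))$. By Remark 1, the next set $\mathcal X$ contains a ball of radius $\kappa/8$. The initial set contains a unit ball.

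If $X^*$ minimizes $\Psi$ and $s=\eta/(2W)$, then by (3.1) every point of $(1-s)X^*+s\mathcal X$ is acceptable in Step 2. The same argument with $s=1/2$ applies to maximizing $g_j$ within $1$, which is enough for (2.5). Hence these problems take polynomial time.

Finally, the left side of (2.7) is an affine function of $\lambda$ plus a sum of norms of affine functions, with polynomially bounded coefficients. By Lemma 4, it suffices to minimize it within $\gamma/2$ over a product of simplices. □

Combining the lemmas solves the normalized problem.

**Theorem 1.** *Let $F_0,\dots,F_m$ be monotone and bounded as in Section 2; continuity is not required. Algorithm 1 returns $\bar x\in\mathbb B$ satisfying (2.1), with polynomial arithmetic cost. For every $j$, it evaluates $F_j$ at most*

$$20\Gamma^2k_j+2=O\big(k_j(\ln(1/\gamma)+\ln^2(2m))\big)$$

*times.*

*Proof.* The cost bounds follow from Lemmas 3 and 5, and Step 5 is feasible by Lemma 4. For $u\in\mathbb B$ we have $z(u)\in\Omega$. Substituting $z(u)$ in (2.7) and using (2.3) gives

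$$\gamma\ge\sum_{y\in S_0}\lambda_{0,y}H(u)^T(y-u)=H(u)^T(\bar x-u).\qquad\square$$

We now return to the constrained equation and prove the main result.

**Theorem 2.** *Let $F$ have the form (1.2) with continuous monotone elements. Suppose that $x_0$ and $R,M>0$ are given such that (1.1) has a solution $x_*$ with $\|x_*-x_0\|\le R$, and $\|F_i(y)\|\le M$ whenever $\|y-B_ix_0\|\le2R$. Let $\omega$ be the modulus of continuity of $F$ on $x_0+3R\mathbb B$. For each $\varepsilon\in(0,1)$, a deterministic method returns $\hat x\in C$ with*

$$\|F(\hat x)\|\le\varepsilon M+\omega(\varepsilon R).$$

*With $L_\varepsilon=\ln(1/\varepsilon)+\ln^2(2m)$, it uses $O(d_iL_\varepsilon)$ evaluations of $F_i$ for every $i$ and $O((n+d)L_\varepsilon)$ projections onto $C$. The number of other operations is polynomial in $n$, $d$ and $\ln(1/\varepsilon)$.*

*Proof.* Translate $x_0$ to the origin, divide lengths by $2R$, and divide values by $M$. Then $\|x_*\|\le1/2$. The map $F_0(u)=u-T_C[u]$ is monotone and bounded by $3/2$ on $\mathbb B$. Since $F(x_*)=0$ and $x_*\in C$,

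$$H(u)^T(u-x_*)\ge\|F_0(u)\|^2=\operatorname{dist}(u,C)^2. \tag{3.7}$$

Put $\delta=\varepsilon/10$, run Algorithm 1 with $\gamma=\delta^3$, and set $\hat x=T_C[\bar x]$. Theorem 1 gives the stated costs.

For $p\in\mathbb B$, let $u_p=(1-\delta)\bar x+\delta p$. Then $\|u_p-\bar x\|\le2\delta$, and (2.1) gives

$$H(u_p)^T(u_p-p)=\frac{1-\delta}{\delta}H(u_p)^T(\bar x-u_p)\le\delta^2. \tag{3.8}$$

First take $p=x_*$. By (3.7) and (3.8), $\operatorname{dist}(u_p,C)\le\delta$, and hence $\|\bar x-\hat x\|\le3\delta$.

Next assume $F(\hat x)\ne0$, put $\nu=F(\hat x)/\|F(\hat x)\|$, and take $p=x_*-\nu/2$. Now (3.7) and (3.8) give $H(u_p)^T\nu\le2\delta^2$. Moreover, $\|F_0(u_p)\|\le\|u_p-\hat x\|\le5\delta$. Therefore

$$\|F(\hat x)\|\le2\delta^2+5\delta+\|F(\hat x)-F(u_p)\|.$$

We have $2\delta^2+5\delta\le\varepsilon$. In the original units, $\hat x$ and $u_p$ lie in $x_0+3R\mathbb B$ and are at most $\varepsilon R$ apart. This proves the claim. □

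**Remark 3.** *The method does not use $\omega$. If the elements are $L$-Lipschitz, then $\omega(t)\le mLt$. Running the method with $\varepsilon/m$ then gives $\|F(\hat x)\|\le\varepsilon(M+LR)$ with the counts (1.3).*

## 4. A matching lower bound

The leading term in (1.3) is needed even for uncoupled smooth problems. The proof adapts the resisting oracle of Nemirovski and Yudin [17] and smooths it locally, in the manner of [18].

**Theorem 3.** *Let $B_1,\dots,B_m$ select disjoint coordinate blocks, with $n=d$ and $C=\mathbb R^n$. Consider the instances that have a solution in $\mathbb B$ and whose elements are $1$-Lipschitz gradients of convex functions, bounded by $1$. Suppose that a deterministic method returns a point with $\|F(x)\|\le\varepsilon$ on all of them. Then on some instance it evaluates every $F_i$ at least $d_iT$ times, where*

$$T=\Big\lfloor\tfrac14\log_{10}\frac1{n^2\varepsilon}\Big\rfloor.$$

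*Proof.* Assume $T\ge1$. We answer the queries to each element independently, so fix $i$. Put

$$s_t=10^{-t},\quad r_t=\frac{10^{-t}}{2\sqrt n},\quad q_t=s_tr_t,\quad q=q_{T-1},\quad\beta=\frac q{20n}.$$

Let $b_0=0$, $b_{t+1}=b_t-\frac34q_t$, and $o_0=0\in\mathbb R^{d_i}$.

(i) *Construction.* Phase $t\in\{0,\dots,T-1\}$ answers $d_i$ queries. It starts by introducing the convex piece

$$b_t+s_t(\|\cdot-o_t\|_\infty-2r_t).$$

At its $l$-th query $y$, choose a coordinate $j$ that maximizes $|y_j-o_{t,j}|$ among those not yet used in this phase. Let $\xi_{t,j}\in\{\pm1\}$ be the sign of $y_j-o_{t,j}$, and introduce the piece

$$u\mapsto b_t+s_t\Big(\xi_{t,j}(u_j-o_{t,j})-\frac{l\,r_t}{4d_i}\Big).$$

Answer with $y-\operatorname{prox}_{\beta\chi}(y)$, where $\chi$ is the maximum of the pieces introduced so far. After the phase, set $o_{t+1}=o_t-r_t\xi_t$.

Let $\psi$ be the maximum of all pieces from all $T$ phases. It is convex and $1$-Lipschitz. Thus $F_i=I-\operatorname{prox}_{\beta\psi}$ is a $1$-Lipschitz gradient of a convex function and is bounded by $\beta\le1$. Later queries are answered by $F_i$.

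(ii) *Consistency.* Let $y$ be a query of phase $t$, and put $\varrho=\|y-o_t\|_\infty$. Then

$$\chi(y)\ge b_t+s_t\max\{\varrho-2r_t,\,-r_t/4\}\ge b_t+s_t(\varrho/10-0.425\,r_t). \tag{4.1}$$

By the choice of $j$, later pieces of the same phase are at most $\chi(y)-q_t/(4d_i)$ at $y$.

All pieces of phase $t$ lie below $U_t=b_t+s_t\|\cdot-o_t\|_\infty$. At every point, the triangle inequality gives

$$U_{t+1}\le b_t+s_t\big(\|\cdot-o_t\|_\infty/10-0.65\,r_t\big)\le U_t.$$

By (4.1), pieces of later phases are therefore at most $\chi(y)-0.225\,q_t$ at $y$.

Both margins are at least $4\beta$, so $\psi=\chi$ on $y+2\beta\mathbb B$. The point $\operatorname{prox}_{\beta\chi}(y)$ lies within $\beta$ of $y$. It is thus a local, and hence global, solution of the proximal problem for $\psi$. So the answer given equals $F_i(y)$.

(iii) *Residuals.* We have $\|o_T-o_t+r_t\xi_t\|_\infty\le r_t/9$. Hence every piece of phase $t$ is at most $b_t-\frac89q_t\le b_T$ at $o_T$, and $\min\psi\le b_T<0$. Since $\psi\ge\|\cdot\|_\infty-n^{-1/2}$, there is a minimizer $y_*$ with $\|y_*\|_\infty\le n^{-1/2}$. The minimizers of all blocks together form a solution in $\mathbb B$.

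By (4.1), each of the first $d_iT$ queries satisfies $\psi(y)\ge b_t-q_t/4\ge b_T+q/2$. For $y'=\operatorname{prox}_{\beta\psi}(y)$, it follows that

$$\Delta:=\psi(y')-\min\psi\ge q/2-\beta\ge q/4.$$

The lower bound on $\psi$ also gives $\|y'-y_*\|\le\sqrt n\,\Delta+2$. Since $F_i(y)/\beta\in\partial\psi(y')$,

$$\|F_i(y)\|\ge\frac{\beta\Delta}{\sqrt n\,\Delta+2}\ge\frac{\beta q}{12}>\frac{10^{-4T}}{n^2}\ge\varepsilon.$$

If the method stops after fewer than $d_iT$ evaluations of $F_i$, treat the $i$-th block of its output as one more query, and complete all unfinished constructions with arbitrary queries. The output then has residual greater than $\varepsilon$, a contradiction. □

For $\varepsilon\le(100n)^{-4}$, we have $T\ge\frac18\log_{10}(1/\varepsilon)$. If also $\ln(1/\varepsilon)\ge\ln^2(2m)$, then Theorem 3 and Remark 3 agree up to an absolute constant for every element.

## 5. Applications

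A different choice of $F_0$ covers variational inequalities and the minimization problem of [10, 11].

**Corollary 1.** *Let $C\subset\mathbb B$ be nonempty, closed and convex, and let the elements be monotone and bounded by $1$ on $\mathbb B$. For $\varepsilon\in(0,1)$, the counts (1.3) suffice to find $\hat x\in C$ with $F(u)^T(\hat x-u)\le\varepsilon$ for all $u\in C$. If each $F_i$ is a subgradient selection of a convex function $f_i$, they also suffice for $f(\hat x)\le\inf_Cf+\varepsilon$, where $f=\sum_if_i(B_i\,\cdot)$.*

*Proof.* Let $F_0$ be the subgradient selection of $2m\operatorname{dist}(\cdot,C)$ that vanishes on $C$. Run Algorithm 1 and set $\hat x=T_C[\bar x]$. Since $\|F\|\le m$ on $\mathbb B$, taking $u=(\bar x+\hat x)/2$ in (2.1) gives $m\|\bar x-\hat x\|\le2\gamma$. Hence $F(u)^T(\hat x-u)\le3\gamma$ for $u\in C$.

In the convex case, let $u\in C$, $t=\sqrt\gamma$ and $u_t=\hat x+t(u-\hat x)$. Then

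$$f(\hat x)-f(u)\le F(\hat x)^T(\hat x-u_t)+F(u_t)^T(u_t-u)\le2mt+\frac{3\gamma}t\le5m\sqrt\gamma.$$

The choice $\gamma=(\varepsilon/(5m))^2$ proves both claims. □

The elements may also fail to be monotone by unknown linear terms, provided that these terms are monotone in total.

**Corollary 2.** *In Theorem 2, replace monotonicity of the elements by the following condition. There are symmetric matrices $Q_i$, not known to the method, with Frobenius norm at most $M/(2R)$, such that each map $y\mapsto F_i(y)-Q_iy$ is monotone and $\sum_iB_i^TQ_iB_i\succeq0$. Then the conclusions hold with $d_i^2$ in place of $d_i$ and $\sum_id_i^2$ in place of $d$.*

*Proof.* After normalization, $Q_i$ has Frobenius norm at most $1$. Take $\varphi_i(y)=(1,y,yy^T)$, and let $c_i(u)$ be the coefficient vector of

$$v_i^T(y-B_iu)+(y-B_iu)^TQ_i(y-B_iu).$$

Its constant, linear and quadratic parts have norms at most $2$, $3$ and $1$. Thus $\|c_i(u)\|\le4$, and $\|\varphi_i\|\le2$ on $\mathbb B$. The two hypotheses give the two inequalities in (2.2), and they imply that $F$ is monotone. The proofs in Section 3 now apply with $k_i=(d_i+1)^2$. □

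Corollary 2 allows the individual equations of a sparse system to serve as elements. Suppose that the $i$-th equation is

$$(Ax)_i+\theta_i(x_i)+x_i-P_i(x)=0,$$

where $A+A^T\succeq0$ and $\theta_i$ is continuous and nondecreasing. Suppose also that

$$|P_i(x)-P_i(x')|^2\le\sum_jp_{ij}|x_j-x_j'|^2,\qquad p_{ij}\ge0,\quad\sum_ip_{ij}\le1.$$

Let $B_i$ select $x_i$ and the variables $x_j$ for which $A_{ij}$ or $p_{ij}$ may be nonzero. The quadratic forms $h_i(Ah)_i+\frac12\big(h_i^2-\sum_jp_{ij}h_j^2\big)$ then satisfy the hypotheses once $M$ is large enough. The method needs only the sparsity pattern, $R$ and $M$. If each equation has boundedly many variables, each is evaluated $O(\ln(1/\varepsilon)+\ln^2(2n))$ times.

Finally, consider the two-phase impulse noise model [19] in the smooth form used in [1], with $n$ corrupted pixels and a convex differentiable edge-preserving potential. Its gradient has the form (1.2) with at most $4n$ scalar elements, one for each adjacent pair of pixels that includes a corrupted one. Theorem 2 evaluates each of them $O(\ln(1/\varepsilon)+\ln^2(2n))$ times at every noise level. This includes the potentials $|t|^\alpha$ with $1<\alpha<2$, whose derivatives are not Lipschitz continuous.

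## 6. Conclusions

For constrained equations built from separately accessible monotone elements with known coupling matrices, each element needs only its stand-alone number of evaluations, up to a constant factor and an additive $O(d_i\ln^2(2m))$ term. At high accuracy, this determines the deterministic evaluation complexity of all elements at once.

The method is sequential and solves determinant maximization problems between evaluations. It is therefore not a low-storage method like that of [1], and we make no claim about its practical speed. We do not know whether $\ln^2(2m)$ can be reduced to $\ln(2m)$, or whether comparable counts hold for arbitrary coupling when only the sum $F$ is monotone.
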